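# Learning to Search Against a Changing Route: Tight Tracking Bounds with Environment-Independent Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

A robot that looks for the same movable object day after day should keep up when the owner's habits change. We study this task in a known finite metric environment with a fixed start and arbitrary, overlapping visibility sets. The object's positions form an arbitrary sequence, and each is revealed after its episode. The benchmark is any sequence of routes chosen in hindsight. Let $L$ be the distance it travels, and let $P$ be the total amount by which it postpones seeing positions, with its first route counted in full. Given an $\alpha$-approximate offline planner, our randomized learner makes polynomially many planner calls and travels at most
$$\alpha(1+\epsilon)L+O\big(\alpha\epsilon^{-1}\log(2\alpha/\epsilon)\big)P$$
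in expectation. Neither coefficient depends on the environment or the horizon. For $\alpha=1$ we prove that the order $\epsilon^{-1}\log(1/\epsilon)$ is optimal in the worst case over environments, even with unlimited computation. When an object is visible only from its own position, we also give a deterministic constant-competitive learner that allows arbitrary starts and computes only minimum spanning trees.

## 1 Introduction

Finding a pair of glasses in a familiar home is a repeated routing problem. Rudra et al. [1] proposed to learn where such an object tends to be, and to pass the learned scores to a solver for the weighted minimum latency problem [2]. They prove a regret bound of the form $k^2D\sqrt T$, for $k$ vantage points, $D$ features and $T$ episodes. Their analysis assumes a fixed distribution that follows a generalized linear model. It also ignores overlaps between visibility sets and solves an NP-hard problem exactly in each episode. Yet the people who move these objects also change their habits. We ask how well a robot can search with no statistical model, against a benchmark that may revise its route every day.

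Earlier work on this question is of two kinds. *Competitive analysis* handles environments in which all distances are equal, so that a route is a list. Sleator and Tarjan [3] showed that moving each found item to the front is within a constant factor of any changing list that pays for its rearrangements. Blum, Chawla and Kalai [4] studied dynamic search-optimality, in which the learner rearranges for free, as a robot does when it replans. Lists with set-valued requests are treated in [5, 6]. None of these models has travel between places.

*Online learning* handles general decision sets. It can use approximation algorithms as oracles [7, 8], learn rankings [9], track a changing benchmark [10, 11], and select among search policies in a changing scene [13]. The coefficients in its tracking bounds grow with the instance. The closest technique is that of Jacobsen and Cutkosky [12], whose path-length term carries a logarithm of the horizon and of the benchmark's magnitude. Some growth is unavoidable for general decision sets. In paging with $n$ pages and $n-1$ slots, a benchmark can avoid all losses while the learner loses $\Omega(\log n)$ for each change the benchmark makes [14].

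In this paper we show that search has no such obstruction, and we determine the worst-case price of tracking up to a constant factor. With an exact planner, a factor $1+\epsilon$ on the benchmark's travel is attainable at a price of $\Theta(\epsilon^{-1}\log(1/\epsilon))$ per unit of postponement. The upper bound holds for every metric and visibility structure, and the lower bound holds on a tree. An approximate planner passes its ratio to the learner with only a $1+\epsilon$ loss. We know of no earlier tracking guarantee with environment-independent coefficients for search in general metrics.

The learner works as follows. (1) Every possible position bids a distance within which it asks to be seen. (2) The planner either meets all bids in expectation or certifies that some are too low. (3) A certificate charges *rent*, which raises those bids. (4) The robot searches, and the position where the object turns up lowers its bid.

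The bids use coin betting [15], a sum of learners with different rates [12], and fixed share [10]. Step (2) is the decomposition method of Carr and Vempala [16]. The new part is the analysis. Any route can be spliced with short prefixes of another, an operation related to the restarts in [17, 18]. We use splicing to discount the rent of a position that bids far below the benchmark, and we show that the discounted rent is matched by actual finds on every time interval.

Section 2 gives the model, the algorithm and the two main theorems. Section 3 covers the use of the planner and a variant that needs none. Section 4 constructs the hard environment, and Section 5 discusses limitations. The remaining proofs are in the appendix.

## 2 Model and Algorithm

**Model.** An *environment* has a finite metric space $(\mathcal F,d)$ of vantage points, a start $r\in\mathcal F$, and a set $Y$ of $n$ *placements* of the object. Each $v\in\mathcal F$ has a visibility set $V(v)\subseteq Y$, and these sets cover $Y$. They are otherwise arbitrary, so they can describe disks, occlusions, or several copies of the object.

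A *route* is a finite sequence $J=\langle r=v_0,v_1,\dots,v_k\rangle$ whose visibility sets cover $Y$. Repetitions are allowed. The *latency* $\ell_J(y)$ is the distance along $J$ to the first point that sees $y$. This is the path length loss of [1] with overlaps retained. We discard placements visible from $r$ and scale distinct points to be at distance at least $1$. All latencies are then at least $1$.

**Planning and Regret.** In episode $t$ the learner chooses a distribution $\mu_t$ over routes, and the object is put at some $y_t\in Y$. The robot follows a fresh sample from $\mu_t$ until it sees the object, and then learns $y_t$. The implementation in [1] obtains this information by triangulation. We measure
$$\mathrm{Cost}=\sum_{t=1}^T\mathbb E_{J\sim\mu_t}\,\ell_J(y_t).$$
A *benchmark* is any sequence of routes $U_1,\dots,U_T$. With $u_t=\ell_{U_t}$ and $u_0=0$, its travel and its *postponement* are
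$$L=\sum_{t=1}^Tu_t(y_t),\qquad P=\sum_{t=1}^T\sum_{y\in Y}\big(u_t(y)-u_{t-1}(y)\big)_+ .$$
A fixed route has $P=\|u_1\|_1$. In a list, each swap of adjacent items adds $1$ to $P$.

An *$\alpha$-approximate planner* takes weights $w\in\mathbb R^Y_{\ge0}$ and returns a route $J$ with $\langle w,\ell_J\rangle\le\alpha\min_{J'}\langle w,\ell_{J'}\rangle$. Let $\Lambda$ be a known bound on the latencies of the routes it returns. After shortcutting, $|\mathcal F|$ times the diameter is such a bound.

**Algorithm.** Let $\theta=2^{-h}$ be the largest power of two that is at most $\epsilon/128$. Set $\eta_j=2^j\theta$ for $0\le j<h$, so that $\eta_{h-1}=1/2$. Each placement holds positive stakes $R_0(y),\dots,R_{h-1}(y)$, and its *bid* is $x(y)=\sum_jR_j(y)$.

The subroutine $\mathrm{Fit}(x)$, given in Section 3.1, returns one of two objects:

- a distribution $\mu$ over routes produced by the planner, with $\mathbb E_\mu\ell_J\le(1+\theta)x$ coordinatewise; or
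- a *certificate* $w\in[0,1]^Y$, with $\max_yw(y)=1$ and $w(y)=0$ whenever $x(y)>\Lambda$, such that
$$\langle w,x\rangle\le\alpha\min_J\langle w,\ell_J\rangle.\tag{1}$$

> **Algorithm 1: Search by bidding**
>
> **Init:** Let $J_0$ be the planner's route for unit weights. Set $R_j(y)=\ell_{J_0}(y)$ for all $j,y$.
>
> **Update$(y,g)$:** Multiply each $R_j(y)$ by $1+\eta_jg$. Then replace each $R_j(y)$ by $\max\{R_j(y),\ \theta^2\max_iR_i(y)\}$.
>
> **For** $t=1,2,\dots$
> 1. While $\mathrm{Fit}(x)$ returns a certificate $w$, call Update$(y,w(y))$ for every $y$. *(rent step)*
> 2. Let $\mu_t$ be the distribution returned. Follow a route sampled from it and observe $y_t$.
> 3. Call Update$(y_t,-1)$. *(request)*

**Regret Analysis.**

**Theorem 1.** *Let $0<\epsilon\le1$ and $\alpha\ge1$. In every environment, Algorithm 1 with an $\alpha$-approximate planner satisfies*
$$\mathrm{Cost}\le\alpha(1+\epsilon)L+O\Big(\frac{\alpha}{\epsilon}\log\frac{2\alpha}{\epsilon}\Big)P$$
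*for every sequence of placements and every benchmark. The hidden constant is absolute. In $T$ episodes the algorithm makes $O\big(\epsilon^{-1}n^2\log(2n/\epsilon)\,(T+n\log 2\Lambda)\big)$ planner calls.*

**Theorem 2.** *For every $0<\epsilon\le1/56$ there is an environment on a tree metric with the following property. Suppose that a learner, possibly randomized and computationally unbounded, satisfies $\mathbb E\,\mathrm{Cost}\le(1+\epsilon)L+cP+c_0$ for all fixed sequences and benchmarks, where $c,c_0\ge0$ are constants. Then*
$$c\ge\frac{1}{3584\,\epsilon}\ln\frac1{56\epsilon}.$$

The parameter $\epsilon$ need not be chosen in advance.

**Corollary 1.** *Let $\bar P=P+\Lambda$. Given $T$, a single learner satisfies the cost bound of Theorem 1 for all $\epsilon\in(0,1]$ at once, with $\bar P$ in place of $P$. With an exact planner, against every benchmark,*
$$\mathrm{Cost}-L=O\Big(\sqrt{L\bar P\log(2+L/\bar P)}+\bar P\Big).$$

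For example, suppose that $y_t$ is drawn from an unknown distribution $p_t$. We may take $U_t$ to be optimal for $p_t$. Then $\mathbb EL$ is the cost of a robot that knows every $p_t$, and $P$ measures how much that robot revises its plans.

## 3 Proposed Method

### 3.1 Fitting routes to bids

Let $Y'=\{y:x(y)\le\Lambda\}$. Every route from the planner meets the bids outside $Y'$, so if $Y'$ is empty we return $J_0$. Otherwise write $g_J(y)=\ell_J(y)/x(y)-1$ for $y\in Y'$, and run the ellipsoid method from the smallest ball containing $[0,2]^{Y'}$.

If the current center $z$ violates $z\in[0,2]^{Y'}$ or $\sum_yz(y)\ge1$, cut with a violated constraint. Otherwise call the planner with weights $w=z/x$ on $Y'$ and $0$ elsewhere, obtaining a route $J$.

- If $\langle z,g_J\rangle\ge0$, then $\langle w,x\rangle\le\langle w,\ell_J\rangle$. Rescaling $w$ gives a certificate.
- If $\langle z,g_J\rangle<0$, store $J$ and cut with the constraint $\langle\cdot,g_J\rangle\ge0$.

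Suppose that no mixture of the stored routes has $\mathbb Eg_J\le\theta$. By the minimax theorem, some probability vector $z^*$ has $\langle z^*,g_J\rangle>\theta$ for every stored $J$. Since $g_J\ge-1$, the whole cube $z^*+[0,\theta/n]^{Y'}$ satisfies all cuts. The usual volume bound rules this out after $O(n^2\log(n/\theta))$ iterations. Unless a certificate has been found by then, a linear program over the stored routes gives the required mixture. We assume exact arithmetic throughout.

### 3.2 Planners and random starts

We say that an environment has *point visibility* if $Y=\mathcal F$ and $V(v)=\{v\}$. The following polynomial-time planners can be used in Theorem 1.

| Environment | $\alpha$ |
|---|---|
| Point visibility, Euclidean space of fixed dimension | $1+\epsilon$ [20] |
| Point visibility, any metric with polynomially bounded integer distances | $3.6$ [19] |
| Any visibility, all distances equal | $4$ [21] |
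| Any visibility, any metric | $O(\log^2\lvert\mathcal F\rvert)$ [22] |

In the second row, weights are handled by rounding them and replicating points.

Now suppose that starts are drawn independently from a distribution $\nu$, independently of the placements. Keep one copy of Algorithm 1 per start, give every $y_t$ to every copy, and follow the copy for the actual start. The expected cost is the $\nu$-average of the copies' costs. Hence Theorem 1 holds with $L$ and $P$ averaged over starts, and the benchmark may use different routes from different starts.

### 3.3 Planning without a solver

For point visibility, a constant factor needs no planner, and the starts $s_t$ may be adversarial. Here a benchmark is a sequence of orderings of $\mathcal F$. The value $u_t(v)$ is the distance to $v$ along the $t$-th ordering, measured from its first point, and $L,P$ are defined as before.

Let $\Delta$ be the weight of a minimum spanning tree (MST) of $\mathcal F$, and let $q=\lceil\log_2\Delta\rceil$. Keep sets $K_0,\dots,K_{q-1}$, initially empty, and put $K_q=\mathcal F$. Each member of $K_j$, for $j<q$, has a credit in $(0,1]$ at that scale.

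> **Algorithm 2: Search with spanning-tree caches**
>
> 1. For $j=0,\dots,q$, until the object is found: tour $K_j\cap\mathrm{Ball}(s_t,2^j)$ by doubling its MST, and return to $s_t$.
> 2. For every $j<q$ with $y_t\notin K_j$, insert $y_t$ with credit $1$. Then, while the MST of $K_j\cap\mathrm{Ball}(y_t,2^{j+1})$ weighs more than $6\cdot2^j$, do the following. Root this tree at $y_t$. Let every other vertex lose credit at a rate equal to the length of its parent edge, until some credit reaches $0$. Remove the points with credit $0$.

Step 2 is Young's Landlord rule [24], with rents given by Bird's allocation of the cost of a spanning tree [25]. Caches of doubling sizes were used for lists in [5].

**Theorem 3.** *Under point visibility, for arbitrary starts and placements and every benchmark, Algorithm 2 travels at most*
$$104\Big(\sum_td(s_t,y_t)+4L+4P+2n\Delta\Big).$$
*It computes $O(T\log2\Delta)$ minimum spanning trees in $T$ episodes.*

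A robot that walks from $s_t$ to the first point of the benchmark ordering and follows it pays at least $\max\{d(s_t,y_t),u_t(y_t)\}$. So Algorithm 2 is constant-competitive against that robot's travel plus postponement. Up to constants, this extends the search-cost guarantee of move-to-front [3] to every metric.

## 4 A Worst-Case Environment

The construction for Theorem 2 makes one postponement pay off in about $1/\epsilon$ successive stages. In stage $s$ the benchmark gains about $\sqrt N$ from hindsight and travels about $sN$, where $N$ is a length parameter. Its net gain $\sqrt N-\epsilon sN$ can be made of order $1/(\epsilon s)$. Summing over $s$ gives the logarithm.

**Parameters.** Let $S=\lfloor1/(56\epsilon)\rfloor$ and $\delta_j=4^{-j}$ for $0\le j\le S$. The theorem is invariant under scaling, so we use these lengths directly. Put $m_{S+1}=0$ and $B_{S+1}=1$. For $s=S,\dots,1$, choose a multiple $B_s$ of $B_{s+1}$ and define $m_s$ so that
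$$B_s\ge\max\{4^Sm_{s+1}/\epsilon,\ S(S+1)\},\qquad m_s=m_{s+1}+2^{s+1}B_s.$$

**Placements.** There are $B_1+\sum_{s=1}^S2^{s-1}B_s$ *items*. A *batch* $\beta$ of level $s$ is a family of $B_s$ disjoint sets of $2^s$ items, called *blocks*. Each possible batch $\beta$ of level $s$ has its own *markers* $(\beta,0),\dots,(\beta,s)$. The set $Y$ consists of all items and markers.

**Geometry.** For a batch $\beta$ of level $s$, a *$\beta$-profile* is a function $f:Y\to\{\delta_0,\dots,\delta_S\}$ such that:

1. $f(\beta,i)=\delta_i$, and $f=1$ on all other markers;
2. in each block of $\beta$, one item has $f=1$ and the others have $f=\delta_s$;
3. for each $j\ge1$, at most $m_j$ items have $f\le\delta_j$.

For each such pair $(\beta,f)$, attach to $r$ a path, called a *$\beta$-leg*, with vantage points at depths $\delta_S<\dots<\delta_0=1$. The point at depth $\delta$ sees $\{y:f(y)\le\delta\}$. Walking out along this leg is a route with latency vector $f$.

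**A stage.** Given a batch $\beta$ of level $s$, give weight $1$ to each item in its blocks and weight $2B_s/\delta_i$ to the marker $(\beta,i)$. Let $Z_s$ be the total weight, and let $N_s=\lfloor1/(56\epsilon s)\rfloor^2$.

Pair the items within each block. Then draw $N_sZ_s$ placements independently, with probabilities proportional to the weights. In each pair, the item drawn less often survives, with ties broken by a fair coin. The survivors of a block form a block of size $2^{s-1}$. Its other items form a *packet* of the same size.

**The sequence.** Initially the items are divided into stocks. For $1\le s\le S$, the stock $D_s$ holds $B_s$ packets of size $2^{s-1}$. The stock $D_0$ holds $B_1$ single items. To *assemble* a block of size $2^S$, take one packet from each $D_s$ and one item from $D_0$.

The procedure $\mathrm{Run}(s)$ first obtains $B_s$ blocks of size $2^s$. It assembles them if $s=S$, and otherwise calls $\mathrm{Run}(s+1)$ exactly $B_s/B_{s+1}$ times. It then plays a stage on these blocks, puts the resulting packets in $D_s$, and returns the surviving blocks. After the stage of level $1$, each block has a single survivor, its *outcast*, which goes to $D_0$.

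At most $B_s$ assembled blocks have not yet finished their stage of level $s$, so no stock runs out. The sequence repeats $\mathrm{Run}(1)$. It does not depend on the learner.

## 5 Limitations and Future Work

The quantity $P$ sums over all placements, so it grows when the map is refined. Our learner uses no features. For a fixed distribution with a low-dimensional model, a feature-based bound such as that of [1] can therefore be smaller. We also assume that the position is revealed after each episode, and we do not treat independent detection errors at individual looks. Theorem 1 does not charge the learner for replanning.

The environment of Theorem 2 is very large and its visibility sets are not geometric. We do not know whether the factor $\log(1/\epsilon)$ is needed for disks or for point visibility. Finally, we have not optimized constants or run experiments, and the ellipsoid step would need a faster replacement on a real robot.

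# APPENDIX

## A Theoretical Underpinning

We prove three lemmas and then Theorem 1. For a fixed placement, write $R^*=\max_jR_j$. Between updates we always have
$$\theta^2R^*\le R_j\le R^*\le x\le hR^*.$$
Since $\theta\le2^{-7}$, we also have $h\theta\le1$ and $12h\le\theta^{-2}$.

**Lemma 1 (splicing).** *Let $U$ be a route, let $\mu$ be a distribution over routes with $\mathbb E_\mu\ell_J\le z$, and let $0<\rho\le1$. There is a distribution over routes under which, for every $y$,*
$$\mathbb E\,\ell_J(y)\le(1+8\rho)\int_0^{\ell_U(y)}\min\{1,4z(y)/a\}^{\rho/2}\,da.$$

*Proof.* For each integer $i\ge0$ with $2^i$ less than the length of $U$, let $p_i$ be the last point of $U$ reached within distance $2^i$ along $U$. Follow $U$. At $p_i$, independently with probability $\rho$, make *excursion $i$*: go to $r$, follow the longest prefix of length at most $2^i$ of a fresh sample from $\mu$, return to $r$, and go back to $p_i$. Excursions at the same point are made in order of index. Excursion $i$ has length at most $4\cdot2^i$.

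Fix $y$, and put $u=\ell_U(y)$ and $z=z(y)\ge1$. Call $i$ *good* if excursion $i$ is made and its sample has latency at most $2^i$ at $y$. These events are independent. By Markov's inequality, each $i$ with $2^i\ge2z$ is good with probability at least $\rho/2$.

For $a\le u$, let $F(a)$ be the probability that no $i$ with $2^i<a$ is good. At least $\log_2(a/4z)$ indices satisfy $2z\le2^i<a$. Therefore
$$F(a)\le\min\{1,4z/a\}^{\rho/2}.$$

If $i$ is good, at most $2^i$ distance is covered along $U$ before $y$ is seen. So the expected distance covered along $U$ is at most $\int_0^uF$.

Excursion $i$ adds to the latency only if it is made, $2^i<u$, and no earlier index is good. Since $F$ is nonincreasing, the excursions add in expectation at most
$$\sum_{2^i<u}4\rho\,2^iF(2^i)\le8\rho\sum_{2^i<u}\int_{2^{i-1}}^{2^i}F\le8\rho\int_0^uF.\qquad\square$$

**Lemma 2 (wealth).** *Let $W=\sum_y\sum_jR_j(y)/\eta_j$. For $g\in\{-1\}\cup[0,1]$, the call Update$(y,g)$ changes $W$ by at most $(g+\theta|g|)x(y)$, where $x(y)$ is the bid before the call.*

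*Proof.* The multiplications change $W$ by exactly $gx(y)$. It remains to bound the effect of raising stakes to the floor. Let $R^*$ be the largest stake before the call.

If $g=-1$, the maximum does not increase, and stake $j$ is at least $\theta^2R^*(1-\eta_j)$ after multiplication. It is then raised by at most $\theta^2R^*\eta_j$. In total this adds at most $h\theta^2R^*\le\theta x(y)$ to $W$.

If $g\ge0$, no stake decreases and the maximum grows by at most $gR^*/2$. Each stake is then raised by at most $\theta^2gR^*/2$. Since $\sum_j1/\eta_j\le2/\theta$, this adds at most $\theta gx(y)$. $\square$

The next lemma bounds the discounted rent on any interval. Put
$$M(x,a)=\min\{1,12x/a\}^{4\theta},\qquad H=1+\frac{1+h+\ln(\alpha/\theta^7)}{\theta}.$$

**Lemma 3 (rent).** *Fix a placement, a level $a>0$, and a contiguous stretch of updates of that placement containing $N$ requests. For a rent update, let $g$ be its parameter and $x$ the bid before it. Then*
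$$\sum_{\text{rent updates with }x\le\alpha a/\theta}g\,M(x,a)\le e^{3\theta}(N+H).$$

*Proof.* Put $\kappa_j=1/\eta_j-1$, and define
$$c_j=\kappa_j\ln\frac{R_j}{\theta^6a}-\frac j\theta,\qquad G=\max_jc_j,\qquad\sigma=\max\Big\{0,\ln\frac a{12x}\Big\}.$$
Thus $M(x,a)=e^{-4\theta\sigma}$. Raising stakes to the floor can only increase $G$.

*Requests.* A request lowers $c_j$ by at most $-\kappa_j\ln(1-\eta_j)\le1$. So it lowers $G$ by at most $1$.

*Rent.* A rent update raises $c_j$ by at least
$$\kappa_j\ln(1+\eta_jg)\ge g\,\frac{1-\eta_j}{1+\eta_j}\ge g\,e^{-3\eta_j}.$$
Let $j$ attain the maximum in $G$ before the update. If $j=0$, then $\eta_j=\theta$. If $j\ge1$, then $c_j\ge c_{j-1}$. We use $R_j\le R^*$ and $R_{j-1}\ge\theta^2R^*$, together with $\kappa_{j-1}-\kappa_j=1/\eta_j$ and $\kappa_{j-1}\le2/\eta_j$, to get
$$\frac1\theta\le\kappa_j\ln\frac{R^*}{\theta^6a}-\kappa_{j-1}\ln\frac{\theta^2R^*}{\theta^6a}\le\frac1{\eta_j}\Big(\ln\frac{\theta^6a}{R^*}+4\ln\frac1\theta\Big)=\frac1{\eta_j}\ln\frac{\theta^2a}{R^*}.$$
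Since $R^*\ge x/h\ge12\theta^2x$, this gives $\eta_j\le\theta\sigma$. In both cases $G$ rises by at least
$$\gamma=g\,e^{-3\theta(1+\sigma)}\le1.$$

*Range.* Let $G_-=-h/\theta$ and $G_+=1+\theta^{-1}\ln(\alpha/\theta^7)$. We have $\kappa_{h-1}=1$ and $R_{h-1}\ge12\theta^4x$, so
$$G\ge c_{h-1}\ge G_--\sigma.$$
If $x\le\alpha a/\theta$, then $R_j\le x$ and $\kappa_j\le1/\theta$ give $G\le G_+-1$.

*Potential.* Define $\psi(s)=\min\{1,e^{\theta(s-G_-)}\}$ for $s\le G_+$, and $\psi(s)=0$ for $s>G_+$. Let $\Phi=\int_{-\infty}^G\psi$. Then
$$0\le\Phi\le1/\theta+G_+-G_-=H.$$
A request lowers $\Phi$ by at most $1$, and no rent update lowers it. For a rent update with $x\le\alpha a/\theta$, the interval $[G,G+\gamma]$ lies below $G_+$, and $\psi\ge e^{-\theta\sigma}$ on it. Hence $\Phi$ rises by at least
$$\gamma e^{-\theta\sigma}=e^{-3\theta}gM(x,a).$$
Summing over the stretch proves the lemma. $\square$

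*Proof of Theorem 1.* We first bound the number of rent steps. The sum $\sum_y\ln R^*(y)$ starts nonnegative. Each $R^*(y)$ stays at most $3\Lambda/2$, because it increases only when $x(y)\le\Lambda$. A rent step raises the sum by at least $\ln(1+\theta)$, and a request lowers it by at most $\ln2$. So there are $O((T+n\log2\Lambda)/\theta)$ rent steps. With Section 3.1, this gives termination and the number of planner calls.

Next, at all times some distribution over routes has mean latencies at most $3x$. Initially $J_0$ has this property. Afterwards the latest $\mu_t$ has it, because a request reduces a bid by a factor of at most two and rent never reduces a bid.

Index the rent steps by $k$. Step $k$ has certificate $w_k$ and bids $x_k$, and occurs in episode $t(k)$. Put $Q=\sum_k\langle w_k,x_k\rangle$. Apply Lemma 1 with $U=U_{t(k)}$, $z=3x_k$ and $\rho=8\theta$. The minimum in (1) is at most the expectation under the spliced distribution, so
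$$\langle w_k,x_k\rangle\le\alpha(1+64\theta)\sum_yw_k(y)\int_0^{u_{t(k)}(y)}M(x_k(y),a)\,da.$$
Levels $a<\theta x_k(y)/\alpha$ contribute at most $2\theta\langle w_k,x_k\rangle$ to the right side. Summing over $k$ gives
$$(1-2\theta)Q\le\alpha(1+64\theta)\sum_y\int_0^\infty\sum_{\substack{k:\ u_{t(k)}(y)>a\\ x_k(y)\le\alpha a/\theta}}w_k(y)M(x_k(y),a)\,da.$$

Fix $y$ and $a$. The episodes with $u_t(y)>a$ split into maximal runs, and we apply Lemma 3 to each run. The total number of requests of $y$ in these runs is $|\{t:y_t=y,\ u_t(y)>a\}|$. Integrating over $a$ and summing over $y$ turns this count into $L$. A run begins at $t$ exactly when $u_{t-1}(y)\le a<u_t(y)$, so the same operation turns the number of runs into $P$. Hence
$$(1-2\theta)Q\le\alpha(1+64\theta)e^{3\theta}(L+HP).\tag{2}$$

The initial wealth is at most $2\|\ell_{J_0}\|_1/\theta\le2\alpha\|u_1\|_1/\theta\le2\alpha P/\theta$, and wealth stays positive. Let $\bar x_t$ be the bid of $y_t$ just before its request in episode $t$. Lemma 2 gives
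$$(1-\theta)\sum_t\bar x_t\le2\alpha P/\theta+(1+\theta)Q.\tag{3}$$
By the guarantee of Fit, $\mathrm{Cost}\le(1+\theta)\sum_t\bar x_t$. Combine this with (2) and (3). The coefficient of $\alpha L$ is
$$\frac{(1+\theta)^2(1+64\theta)e^{3\theta}}{(1-\theta)(1-2\theta)}\le e^{73\theta}\le1+\epsilon.$$
The coefficient of $P$ is $O(\alpha H)=O(\alpha\epsilon^{-1}\log(2\alpha/\epsilon))$. $\square$

*Proof of Corollary 1.* Run copies of Algorithm 1 with $\epsilon_i=2^{-i}$ for $1\le i\le\lceil\log_28T\rceil$, and combine them by the multi-rate Prod rule of [23]. Copy $i$ starts with weight $\omega_i=2^{-i}$ and is followed with probability proportional to $\epsilon_i\omega_i$.

In each episode let $\lambda_i\in[0,\Lambda]$ be the expected latency of $y_t$ under copy $i$, and let $\lambda$ be the expected latency under the mixture. Multiply $\omega_i$ by $1+\epsilon_i(\lambda-\lambda_i)/\Lambda$. This preserves $\sum_i\omega_i$, so $\omega_i\le1$ throughout. We have $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$, and $(\lambda-\lambda_i)^2\le\Lambda(\lambda+\lambda_i)$. Therefore
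$$\mathrm{Cost}-\mathrm{Cost}_i\le\Lambda i/\epsilon_i+\epsilon_i(\mathrm{Cost}+\mathrm{Cost}_i).$$
For $\epsilon\ge1/T$, choose $\epsilon_i\in(\epsilon/16,\epsilon/8]$ and apply Theorem 1 to copy $i$. For $\epsilon<1/T$, use $\mathrm{Cost}\le\Lambda T\le\Lambda/\epsilon$. The regret bound follows by taking $\epsilon=\min\big\{1,\sqrt{\bar P\ln(2+L/\bar P)/L}\big\}$. $\square$

## B The Lower Bound

Fix a stage with batch $\beta$ of level $s$, and write $B=B_s$ and $N=N_s$. Call the items in its blocks *active*. Under the stage weights, every $\beta$-profile has weighted latency
$$A=B\big((2^s-1)\delta_s+1\big)+2B(s+1)\le6sB.$$

**Lemma 4.** *Every route has weighted latency at least $A-\epsilon B$ under these weights.*

*Proof.* View the route as a unit-speed walk on the tree that looks from every vantage point it passes. This only lowers latencies.

Call an active item *early* if it is seen before time $1$ from a depth less than $\delta_s$. Before time $1$ the walk reaches vantage points in at most $4^S$ legs. Each leg shows at most $m_{s+1}$ items at depths less than $\delta_s$. So at most $4^Sm_{s+1}\le\epsilon B$ items are early. Replace their latencies by $1$, which adds at most $\epsilon B$ to the total. It suffices to show that the modified total is at least $A$.

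Every active item now has latency at least $\delta_s$, and marker $(\beta,i)$ has latency at least $\delta_i$. These bounds have weighted sum $A-B(1-\delta_s)$. We must find an excess of $B(1-\delta_s)$ over them. Call a leg *deep* if the walk reaches depth $\delta_s$ in it before time $1$.

*Case 1: no $\beta$-leg is deep.* Marker $(\beta,s)$ has latency at least $1$. Its excess is at least $2B(1-\delta_s)/\delta_s\ge B$.

*Case 2: exactly one leg is deep, and it is a $\beta$-leg.* The $B$ active items with $f=1$ on that leg have modified latency at least $1$. Their excess is at least $B(1-\delta_s)$.

*Case 3: at least two legs are deep.* Let $\lambda\in[\delta_s,1)$ be the largest depth reached before the walk first reaches depth $\delta_s$ in a second leg. Choose $i<s$ with $\delta_{i+1}\le\lambda<\delta_i$. Before the walk reaches depth $\delta_i$ anywhere, it goes to depth $\lambda$ and returns to $r$. So marker $(\beta,i)$ has latency at least $2\lambda+\delta_i$. Its excess is at least $2\lambda\cdot2B/\delta_i\ge B$. $\square$

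*Proof of Theorem 2.* Repeat $\mathrm{Run}(1)$ until $b$ blocks have been processed, where $b$ is a multiple of $B_1$.

*The benchmark.* Say that an item has level $j$ if it lies in $D_j$, or in a block whose current or next stage has level $j$. For $j\ge1$, at most $2^{j-1}B_j+2^jB_j\le2^{j+1}B_j$ items have level $j$.

Give value $\delta_j$ to each item of level $j$, except that the eventual outcast of each existing block gets value $1$. During a stage with batch $\beta$, these values and the prescribed marker values form a $\beta$-profile. The benchmark walks out along the corresponding leg.

*Its postponement.* The first route contributes at most $|Y|$ to $P$. When a block is assembled, only the value of its outcast can increase, and by at most $1$. After its stage of level $s$, only the other survivors increase in value, by a total of at most $2^{s-1}\delta_{s-1}=2^{1-s}$. Items therefore contribute at most $3$ per block.

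After each stage, at most $S+1$ markers increase in value, each by at most $1$. There are $\sum_sb/B_s\le b/(S+1)$ stages. Thus
$$P\le|Y|+4b.$$

*Its travel.* Fix a stage of level $s$, and let $X$ be the difference between the numbers of draws of two paired items. It is a sum of $NZ_s$ independent symmetric variables in $\{-1,0,1\}$, with
$$\mathbb EX^2=2N,\qquad\mathbb EX^4\le2N+3(2N)^2\le14N^2.$$
By Hölder's inequality, $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}\ge\frac23\sqrt N$. So the survivor of a pair is drawn at most $N-\sqrt N/3$ times in expectation.

In every later stage, conditional on the past, each member of a pair survives with probability $1/2$. Conditional on the history through the present stage, the outcast of a block is therefore uniform among its survivors. Hence the outcast is also drawn at most $N-\sqrt N/3$ times in expectation during this stage. Each of these draws costs the benchmark $1-\delta_s\ge3/4$ more than a draw of another active item. Its expected travel in the stage is thus at most
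$$NA-B\sqrt N/4.$$

*Comparison.* Given the past, each placement is drawn from the stage distribution independently of the learner's current route. By Lemma 4, the learner's expected cost in the stage is at least $N(A-\epsilon B)$. Subtracting $1+\epsilon$ times the benchmark's expected travel leaves at least
$$B\Big(\frac{\sqrt N}4-7\epsilon sN\Big)\ge\frac{B\sqrt N}8\ge\frac B{896\,\epsilon s},$$
where we used $1/(112\epsilon s)\le\sqrt N\le1/(56\epsilon s)$.

Every block passes through every level, and $\sum_{s\le S}1/s\ge\ln(S+1)\ge\ln(1/(56\epsilon))$. Averaging the assumed guarantee over the random sequence gives
$$c(|Y|+4b)+c_0\ge\frac b{896\,\epsilon}\ln\frac1{56\epsilon}.$$
Divide by $b$ and let $b\to\infty$. $\square$

## C Spanning-Tree Caches

*Proof of Theorem 3.* We first show that between episodes, for every point $v$, the set $K_j\cap\mathrm{Ball}(v,2^j)$ has a tour of length at most $12\cdot2^j$. This is clear for $j=q$. For $j<q$, the set can gain a point only when some $y_t\in\mathrm{Ball}(v,2^j)$ is inserted. It is then contained in $K_j\cap\mathrm{Ball}(y_t,2^{j+1})$, whose MST weighs at most $6\cdot2^j$ at the end of step 2. Tours can be shortcut to subsets, which proves the claim.

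It follows that round $j$ of step 1 has length at most $26\cdot2^j$. Define
$$\tau_t=\sum_{j<q:\ y_t\notin K_j}2^j,$$
using the sets before the update in episode $t$. If $y_t=s_t$, the episode costs nothing. Otherwise let $j^*$ be the first index with $y_t\in K_{j^*}\cap\mathrm{Ball}(s_t,2^{j^*})$. Then $2^{j^*}\le2\max\{d(s_t,y_t),\tau_t\}$, so the episode costs at most $104(d(s_t,y_t)+\tau_t)$.

Fix $j<q$ and $a\in[2^{j-1},2^j]$. Put $O_t=\{v:u_t(v)\le a\}$. Let $\mathbf c$ be the vector of credits at scale $j$, equal to zero outside $K_j$, and consider
$$\Psi=\|\mathbf c-\mathbf 1_{O_t}\|_1.$$

We claim that the loss of credit never increases $\Psi$. Let $C$ be the set of non-root vertices of the current tree that belong to $O_t$. If $C$ is nonempty, the benchmark ordering gives a path through $C$ of length at most $a$. Joining it to $y_t$ gives a tree on $C\cup\{y_t\}$ of weight at most $3\cdot2^j$. Replacing the parent edges of $C$ by this tree leaves the graph connected. By minimality, those parent edges weigh at most $3\cdot2^j$. The whole tree weighs more than $6\cdot2^j$, so more credit is lost outside $O_t$ than inside it. This proves the claim.

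An insertion lowers $\Psi$ by $1$ if $y_t\in O_t$, and raises it by $1$ otherwise. A change of benchmark raises it by at most $|O_t\triangle O_{t-1}|$. Initially $\Psi\le n$. The number $I_j$ of insertions at scale $j$ therefore satisfies
$$I_j\le2\,|\{t:u_t(y_t)>a\}|+\sum_{t\ge2}|O_t\triangle O_{t-1}|+n.$$
Integrate over $a\in[2^{j-1},2^j]$, multiply by $2$, and sum over $j<q$. This gives
$$\sum_t\tau_t=\sum_{j<q}2^jI_j\le4L+2\sum_{t\ge2}\|u_t-u_{t-1}\|_1+n2^q\le4L+4P+2n\Delta.$$
The last step uses $u_0=0$ and $u_T\ge0$, so that the total decrease of the $u_t$ is at most their total increase $P$. This proves the travel bound.

Each pass through the while loop removes a point, and there are at most $qT$ insertions in all. Apart from these passes, an episode computes at most $2q+1$ spanning trees. $\square$
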